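# HOW MANY LOCAL ALTERNATIVES DOES THE ASYMPTOTIC MINIMAX THEOREM NEED IN FUNCTION SPACES?

Claude

*Autonomous unpublished manuscript*

AMS Subject Classifications: Primary 62G20, 62C20; Secondary 60G15, 60B11, 94A34.

Key Words and Phrases: asymptotic minimax theorem, distortion-rate function, Föllmer process, Gaussian mixture, least favorable prior, small ball probability.

## ABSTRACT

For locally asymptotically normal models, van der Vaart and Wellner bound the risk of Banach space valued estimators from below by $El(Z_0)$, where $Z_0$ is a tight Gaussian element. Their bound involves a supremum over all finite sets of local alternatives. We show how large these sets must be, in terms of $\phi(\varepsilon)=-\log P(\|Z_0\|\le\varepsilon)$. Risks are taken as outer expectations.

In every Banach space, one set of at most $6e^{30\phi(\varepsilon)}$ alternatives yields the bound to within $42\varepsilon$ for all 1-Lipschitz subconvex losses. Conversely, if $\phi(\varepsilon)\asymp\varepsilon^{-\alpha}\log^\beta(1/\varepsilon)$ with $\alpha>0$, we construct losses for which the order of the exponent cannot be reduced. For squared Hilbert norm loss and infinite-dimensional $Z_0$, we identify the exact exponent. For estimation of a distribution function at the uniform law, the best bound from $N$ alternatives falls short by $(2/\pi^2+o(1))/\log N$ under Cramér–von Mises loss, and by the order $(\log N)^{-1/2}$ under Kolmogorov–Smirnov loss.

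## 0. Introduction

The asymptotic minimax theorem goes back to Hájek (1972) and Le Cam (1972). Theorem 3.1 of van der Vaart and Wellner (1989) gives it the following form for parameters in a Banach space and subconvex losses $l$:

$$\sup_{I}\ \liminf_{n\to\infty}\ \max_{h\in I}\ E_h\, l\big(R_n(T_n-\nu_n(P_{n,h}))\big)\ \ge\ El(Z_0).$$

Here $I$ ranges over the finite sets of local alternatives. When an efficient estimator exists, the right side cannot be raised. The theorem can still be strengthened by using fewer alternatives on the left.

**Question 1:** How many alternatives suffice to obtain the bound to within $\varepsilon$?

**Question 2:** How many are necessary?

Our answer involves the small ball function $\phi$ of $Z_0$. Theorem 2.1 shows that $\exp(O(\phi(\varepsilon)))$ alternatives give accuracy $O(\varepsilon)$ for all 1-Lipschitz subconvex losses at once. Its constants are universal, and it places no condition on the geometry of the space or on the behavior of $\phi$. Theorem 2.2 is a converse, which matches theorem 2.1 under a growth condition on $\phi$.

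Second order terms in minimax bounds have been studied when the size or smoothness of the parameter is restricted; see Levit (1980), Bickel (1981), and, for distribution functions, Golubev and Levit (1996). Restrictions on the number of points have been studied in finite dimensions. Ma, Wu, and Yang (2024) approximate Gaussian mixtures by finite ones. Barletta and Dytso (2026) relate the Fisher information of a mixture to its support size and apply this to least favorable priors. We know of no earlier answer to either question for an infinite-dimensional parameter. The links between small balls, metric entropy, and quantization that we use are due to Kuelbs and Li (1993) and Dereich, Fehringer, Matoussi, and Scheutzow (2003).

The usual proof of the minimax theorem approximates $Z_0$ by a finite-dimensional projection. Bounding the error of that approximation does not give the right answer. For the Brownian bridge, the best projection of rank $k$ has uniform error of order $\sqrt{(\log k)/k}$ (Maiorov and Wasilkowski (1996)), whereas $e^{k}$ alternatives turn out to give accuracy of order $1/\sqrt k$. We instead write $Z_0$ as a small vector plus a Gaussian vector with *random* covariance. Each value of this covariance is the posterior covariance for a Gaussian prior, and the average Shannon information of these priors is at most $3\phi(\varepsilon)$.

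Section 1 contains the definitions and tools. The general theorems are in section 2. Section 3 treats two classical loss functions, and section 4 gives examples. The results of section 1 are proved in section 5.

## 1. Gaussian Shifts and Gaussian Mixtures

### 1.1. Definitions and basic results

Let $\mathbf H$ be a linear subspace of a Hilbert space, with closure $\overline{\mathbf H}$ and norm $|\cdot|$. Let $\mathbf B$ be a Banach space with norm $\|\cdot\|$ and closed unit ball $\mathbf B_1$. We make three assumptions throughout.

First, the laws $P_{n,h}$, $h\in\mathbf H$, are locally asymptotically normal:

$$\log\frac{dP_{n,h}}{dP_{n,0}}=\Delta_{n,h}-\tfrac12|h|^2+o_{P_{n,0}}(1).$$

Here the finite-dimensional laws of $\Delta_{n,h}$ converge under $P_{n,0}$ to those of an isonormal process $W(h)$.

Second, the $\mathbf B$-valued parameters satisfy

$$R_n(\nu_n(P_{n,h})-\nu_n(P_{n,0}))\to\dot\nu h$$

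for linear bijections $R_n$ of $\mathbf B$ and a continuous linear map $\dot\nu\ne0$.

Third, there is a tight centered Gaussian element $Z_0$ of $\mathbf B$ with $\operatorname{Var}(b^*Z_0)=|\dot\nu^Tb^*|^2$ for all $b^*\in\mathbf B^*$.

We may take $Z_0=\sum_jW(e_j)\dot\nu e_j$, where $(e_j)$ is an orthonormal basis of $(\ker\dot\nu)^\perp\subset\overline{\mathbf H}$. This series converges in mean. Put

$$K=\{\dot\nu h:h\in\overline{\mathbf H},\ |h|\le1\},\qquad \sigma=\|\dot\nu\|,\qquad \phi(\varepsilon)=-\log P(\|Z_0\|\le\varepsilon).$$

The compact set $K$ is the Cameron–Martin unit ball of $Z_0$.

A loss $l:\mathbf B\to[0,\infty)$ is *subconvex* if $l(0)=0$ and its sublevel sets are closed, convex, and symmetric. Let $\mathbf L$ be the class of subconvex losses with $|l(x)-l(y)|\le\|x-y\|$. We often use the inequality of Anderson (1955): $El(G-a)\ge El(G)$ for subconvex $l$, tight centered Gaussian $G$, and $a\in\mathbf B$.

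**Definition 1.1.** For finite nonempty $I\subset\mathbf H$ let

$$\rho(I,l)=\inf_{\{T_n\}}\ \liminf_{n\to\infty}\ \max_{h\in I}\ E_h^*\,l\big(R_n(T_n-\nu_n(P_{n,h}))\big),\tag{1}$$

where the infimum is over all sequences of maps into $\mathbf B$. The *deficit with $N$ alternatives* is

$$d_N(l)=El(Z_0)-\sup_{|I|\le N}\rho(I,l).$$

We use outer expectations and impose no measurability on $T_n$. Van der Vaart and Wellner use inner expectations and an asymptotic measurability condition. The two risks agree whenever the incurred loss is measurable.

In the limit experiment, $\theta\in\overline{\mathbf H}$ has a prior $\mu$ and is independent of $W$. One observes the process $Y(h)=\langle\theta,h\rangle+W(h)$. The Bayes risk is

$$b(\mu,l)=E\inf_{a\in\mathbf B}E\big(l(a-\dot\nu\theta)\mid Y\big).$$

The first lemma is a version of Le Cam's reduction to the limit experiment.

**Lemma 1.1.** Let $l\in\mathbf L$ or $l=\|\cdot\|^2$.

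(i) $\rho(I,l)\ge\sup\{b(\mu,l):\mu(I)=1\}$, with equality if $l$ is convex.

(ii) For priors with $N$ atoms, $b(\mu,l)$ is continuous in the atoms, uniformly in the weights. The continuity is also uniform over $l\in\mathbf L$.

(iii) If $l$ is convex and $\mathbf H$ is separable, then one sequence of measurable estimators attains the infimum in (1) for all $I$.

By (ii), we may construct priors on $\overline{\mathbf H}$ and afterwards move their atoms into $\mathbf H$.

**Lemma 1.2.** Suppose that $\theta$ takes at most $N$ values, $N\ge2$. The maximum likelihood estimator over these values satisfies $E|\hat\theta-\theta|\le2\sqrt{2\log N}$ and $E|\hat\theta-\theta|^2\le C\log N$, where $C$ is universal.

### 1.2. Small balls

The next lemma follows the method of Kuelbs and Li (1993).

**Lemma 1.3.** Let $\varepsilon,r>0$.

(i) The set $rK$ contains a $2\varepsilon$-net with at most $\exp(r^2/2+\phi(\varepsilon))$ points.

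(ii) $\sigma e^{-\phi(\varepsilon)}\le\varepsilon$.

(iii) There is a Borel map $q:\mathbf B\to\mathbf B$ with $E\|Z_0-q(Z_0)\|\le4\varepsilon$ that takes at most $e^{5\phi(\varepsilon)}$ values, all of norm at most $\sigma\sqrt{8\phi(\varepsilon)}$.

### 1.3. A mixture representation

In this subsection $Z$ is standard normal in $R^m$, with density $\gamma$. The norm $\|\cdot\|$ on $R^m$ is arbitrary, and $\phi$ is the small ball function of $Z$. For a symmetric matrix $0<\Lambda\le\mathrm{Id}$, put

$$\mu_\Lambda=N(0,\Lambda^{-1}-\mathrm{Id}),\qquad \iota(\Lambda)=-\tfrac12\log\det\Lambda .$$

If $\theta\sim\mu_\Lambda$ and $Y=\theta+Z$, then $\iota(\Lambda)$ is the mutual information between $\theta$ and $Y$.

**Lemma 1.4.** Under $\mu_\Lambda$, the conditional law of $Z$ given $Y$ is $N(\Lambda Y,\mathrm{Id}-\Lambda)$. If $p$ is the density of $Y$ and $L_0=\gamma(Z)/p(Y)$, then

$$EL_0^s\le\exp\big((s+s^2)\,\iota(\Lambda)\big),\qquad 0\le s\le1.\tag{2}$$

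The following proposition is the key step.

**Proposition 1.1. (Mixture representation).** For every $\varepsilon>0$ there are random vectors $X,A$ and a random symmetric matrix $0<\Lambda\le\mathrm{Id}$ such that:

A. $X+A$ is standard normal and $\|X\|\le3\varepsilon$.

B. Given $(X,\Lambda)$, the vector $A$ has law $N(0,\mathrm{Id}-\Lambda)$.

C. $E\,\iota(\Lambda)\le3\phi(\varepsilon)$.

Its proof uses the process of Föllmer (1985), in the martingale form found in Eldan and Mikulincer (2020). Completing a martingale to a Gaussian vector is a device attributed to Maurey; see Eldan and Lehec (2014).

### 1.4. Replacing a prior by a finite one

Our last tool is a form of the soft covering lemma of Wyner (1975) and Han and Verdú (1993).

**Lemma 1.5.** Let $\theta\sim\mu$, and let $V$ have conditional density $p_\theta$ given $\theta$. Put $p=\int p_\theta\,d\mu$ and $L=p_\theta(V)/p(V)$. For every $N$ and $t>0$ there are $\theta_1,\dots,\theta_N$ with

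$$\Big\|N^{-1}\sum_ip_{\theta_i}-p\Big\|_{L_1}\le\sqrt{t/N}+2P(L>t).$$

## 2. An Asymptotic Minimax Theorem with a Counted Set of Alternatives

**Theorem 2.1. (Sufficiency).** For every $\varepsilon>0$ there is a set $I\subset\mathbf H$ with

$$|I|\le6\,e^{30\phi(\varepsilon)}$$

such that $\rho(I,l)\ge El(Z_0)-42\varepsilon$ for every $l\in\mathbf L$.

**Theorem 2.2. (Necessity).** Let $N\ge2$ and $\varepsilon>0$ satisfy

$$\phi(\varepsilon)-\phi(2\varepsilon)\ge5000\log N.$$

Then there is an equivalent norm $l\le\|\cdot\|$ on $\mathbf B$ such that

$$El(Z_0)\ge\varepsilon/4,\qquad\text{while}\qquad\rho(I,l)\le\varepsilon/8\quad\text{whenever }|I|\le N.$$

Let $N(\varepsilon)$ be the least $N$ such that $d_N(l)\le\varepsilon$ for all $l\in\mathbf L$.

**Corollary 2.1.** Suppose that $\phi(\kappa\varepsilon)\le\phi(\varepsilon)/2$ for some $\kappa>1$ and all small $\varepsilon$. Then there is $c=c(\kappa)>0$ such that, for all small $\varepsilon$,

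$$c\,\phi(9\varepsilon)\le\log N(\varepsilon)\le31\,\phi(\varepsilon/42).$$

In particular, if $\phi(\varepsilon)\asymp\varepsilon^{-\alpha}\log^\beta(1/\varepsilon)$ with $\alpha>0$, then $\log N(\varepsilon)\asymp\phi(\varepsilon)$.

**Proof.** The upper bound follows from theorem 2.1, since $\phi(\varepsilon)\to\infty$. For the lower bound choose $j$ with $2^j\ge\kappa$. One of the numbers $\varepsilon'=2^i\cdot9\varepsilon$, $0\le i<j$, satisfies $\phi(\varepsilon')-\phi(2\varepsilon')\ge\phi(9\varepsilon)/(2j)$. Theorem 2.2 then gives a deficit of at least $\varepsilon'/8>\varepsilon$ whenever $2\le N\le\exp(\phi(9\varepsilon)/(10^4j))$. □

**Remark 2.1.** The set in theorem 2.1 serves all losses, while the loss in theorem 2.2 defeats all sets. Thus the bounds of corollary 2.1 hold whether or not the alternatives may depend on the loss. We have not optimized the constants, and we do not know whether the growth condition can be removed.

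**Remark 2.2.** Let $\mathbf H$ be separable. By lemma 1.1(iii), theorem 2.2 produces a single estimator sequence for which the left side of the minimax inequality, restricted to $|I|\le N$, is at most half the right side. These estimators use the center $P_{n,0}$, as the minimax theorem permits.

**Proof of theorem 2.1.**

(i). *Reduction to finite dimension.* Choose $m$ so that $Z=\sum_{j\le m}W(e_j)\dot\nu e_j$ satisfies $E\|Z_0-Z\|\le\varepsilon/2$. By Anderson's inequality, the small ball function of $Z$ is at most that of $Z_0$. Identify both the span of $e_1,\dots,e_m$ and its image in $\mathbf B$ with $R^m$. For priors on this span, $Y=\theta+Z$ is sufficient. Actions still range over all of $\mathbf B$.

For the rest of the proof, $\phi=\phi(\varepsilon)$ and $\sigma$ refer to $Z$. We shall find a set of at most $6e^{30\phi}$ points of $R^m$ which carries, for each $l\in\mathbf L$, a prior with

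$$b(\mu,l)\ge El(Z)-41\varepsilon.\tag{a}$$

This suffices by lemma 1.1, since moving the points into $\mathbf H$ need cost no more than $\varepsilon/2$.

Let $q$ be the map of lemma 1.3(iii) for $Z$. Denote its values by $u_1,\dots,u_M$, so that $M\le e^{5\phi}$. Put $U=q(Z)$ and $S=\sigma\sqrt{8\phi}$. Write $A_\Lambda$ for an $N(0,\mathrm{Id}-\Lambda)$ vector. Since $Y$ is observed, estimating $\theta$ is equivalent to estimating $Z$. Lemma 1.4 and Anderson's inequality therefore give

$$b(\mu_\Lambda,l)=El(A_\Lambda)\le El(Z).\tag{b}$$

(ii). *A short list of Gaussian priors.* Consider the following functions of $(x,\Lambda)$:

$$v_i=P(q(x+A_\Lambda)=u_i),\quad i\le M;\qquad d=E\|A_\Lambda-q(x+A_\Lambda)\|;\qquad\iota(\Lambda).$$

Evaluate them at the random pair of proposition 1.1. Their means are respectively $P(U=u_i)$, at most $7\varepsilon$, and at most $3\phi$. As $\sum_i v_i=1$, the vector of these functions lies in an affine space of dimension $M+1$. By Carathéodory's theorem, the same means are obtained from at most $M+2$ fixed pairs $(x_j,\Lambda_j)$ with probability weights $w_j$.

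For $l\in\mathbf L$ we have $El(A_\Lambda)\ge\sum_iv_il(u_i)-d$, and also $El(U)\ge El(Z)-4\varepsilon$. Hence

$$\sum_jw_j\big(El(Z)-El(A_{\Lambda_j})\big)\le11\varepsilon,\qquad\sum_jw_j\,\iota(\Lambda_j)\le3\phi .$$

All terms are nonnegative, by (b). Divide each inequality by its right side and add. It follows that for each $l\in\mathbf L$ there is an index $j$ with

$$\iota(\Lambda_j)\le6\phi,\qquad b(\mu_{\Lambda_j},l)\ge El(Z)-22\varepsilon.\tag{c}$$

(iii). *Discretization.* Fix $\Lambda$ with $\iota(\Lambda)\le6\phi$. Apply lemma 1.5 to $\mu_\Lambda$ and the pair $V=(Y,U)$, whose conditional density is

$$p_\theta(y,u)=\gamma(y-\theta)\,1\{q(y-\theta)=u\}.$$

Then $L=L_0/\pi(U\mid Y)$, where $\pi$ is the conditional mass function of $U$ given $Y$. Since $E[1/\pi(U\mid Y)]\le M$, inequality (1.2) and Cauchy–Schwarz yield

$$E\sqrt L\le(M\,EL_0)^{1/2}\le e^{17\phi/2}.$$

Take $t=e^{21\phi}$ and $N_0=\lceil e^{25\phi}\rceil$. We obtain a prior $\mu'$ with at most $N_0$ atoms such that the densities of $(Y,U)$ under $\mu'$ and $\mu_\Lambda$ are within $3e^{-2\phi}$ in $L_1$. This prior does not depend on $l$.

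Under either prior, the Bayes risk for estimating $Z$ is within $E\|Z-U\|\le4\varepsilon$ of the Bayes risk for estimating $U$. The latter is

$$\int\inf_{a\in\mathbf B}\sum_ip(y,u_i)\,l(u_i-a)\,dy,\tag{d}$$

where $p$ is the density of $(Y,U)$. If $l(a)>2S$, then $l(u_i-a)>S\ge l(u_i)$ for all $i$, so $a$ is worse than $0$. We may thus restrict (d) to actions with $l(u_i-a)\le3S$ for all $i$. The two values of (d) then differ by at most

$$9Se^{-2\phi}=9\,(\sigma e^{-\phi})\sqrt{8\phi}\,e^{-\phi}\le18e^{-1/2}\varepsilon<11\varepsilon,$$

by lemma 1.3(ii). Consequently

$$b(\mu',l)\ge b(\mu_\Lambda,l)-19\varepsilon\qquad\text{for all }l\in\mathbf L.\tag{e}$$

(iv). Take the union of the supports of these priors $\mu'$ over all $\Lambda_j$ with $\iota(\Lambda_j)\le6\phi$. It has at most $(M+2)N_0\le6e^{30\phi}$ points. Now (a) follows from (c) and (e). □

**Proof of theorem 2.2.** Put $r=8\sqrt{2\log N}$, and let $l$ be the norm with closed unit ball $\mathbf B_1+(2r/\varepsilon)K$. It is equivalent to $\|\cdot\|$, and

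$$l(x)\le\|x\|,\qquad l(\dot\nu h)\le\frac{\varepsilon}{2r}|h|.$$

Lemmas 1.1(i) and 1.2 give $\rho(I,l)\le(\varepsilon/r)\sqrt{2\log N}=\varepsilon/8$ for $|I|\le N$.

Apply lemma 1.3(i) with $8r$ and $2\varepsilon$, and rescale by $1/8$. This covers $rK$ by at most $\exp(32r^2+\phi(2\varepsilon))$ balls of radius $\varepsilon/2$. The set

$$\{l\le\varepsilon/2\}=(\varepsilon/2)\mathbf B_1+rK$$

is therefore covered by the same number of balls of radius $\varepsilon$. By Anderson's inequality each has probability at most $e^{-\phi(\varepsilon)}$. Hence

$$P(l(Z_0)\le\varepsilon/2)\le\exp\big(4096\log N+\phi(2\varepsilon)-\phi(\varepsilon)\big)\le\tfrac12,$$

and $El(Z_0)\ge\varepsilon/4$. □

## 3. Deficits for Two Classical Loss Functions

The loss in theorem 2.2 is designed for the given $N$. We now consider fixed losses.

Let $\mathbf B$ be a Hilbert space, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the covariance of $Z_0$. The distortion-rate function of $Z_0$ is

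$$D(x)=\inf\Big\{\sum_j\lambda_jt_j:\ 0<t_j\le1,\ \ \tfrac12\sum_j\log(1/t_j)\le x\Big\}.$$

For $x>0$ the infimum is attained at $t_j=\min(1,\kappa/\lambda_j)$, where $\kappa=\kappa(x)$ makes the constraint an equality. This is reverse water-filling; see Cover and Thomas (2006), chapter 10. The function $D$ is convex, and $D'(x)=-2\kappa(x)$.

**Theorem 3.1. (Quadratic loss).** Let $\mathbf B$ be a Hilbert space, and suppose that there are infinitely many positive eigenvalues. Then

$$D(\log N)\le d_N(\|\cdot\|^2)\le D\big((1-o(1))\log N\big)\qquad\text{as }N\to\infty.$$

The first inequality holds for every $N$.

For the Brownian bridge, the supremum norm already has the largest order of deficit that theorem 2.1 allows.

**Theorem 3.2. (Kolmogorov–Smirnov loss).** Let $\overline{\mathbf H}=\{h\in L_2[0,1]:\int h=0\}$ and $\dot\nu h(t)=\int_0^th$. Let $\mathbf B$ be $C[0,1]$, $D[0,1]$, or $l^\infty[0,1]$, with the supremum norm. There are constants $0<c<C<\infty$ such that

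$$\frac c{\sqrt{\log N}}\le d_N(\|\cdot\|_\infty)\le\frac C{\sqrt{\log N}},\qquad N\ge2.$$

**Proof of theorem 3.1.** Choose the basis $(e_j)$ so that the vectors $\dot\nu e_j$ are orthogonal, with squared norms $\lambda_j$. Put $g_j=W(e_j)$. Since $Y(e_j)=\langle\theta,e_j\rangle+g_j$ is observed,

$$E\|Z_0\|^2-b(\mu,\|\cdot\|^2)=\sum_j\lambda_j\,t_j(\mu),\qquad t_j(\mu)=E\big[E(g_j\mid Y)^2\big]\le1.\tag{a}$$

Let $p$ be the density of $Y^k=(Y(e_1),\dots,Y(e_k))$, and put $J_j(p)=\int(\partial_jp)^2/p$. The identity $E(g_j\mid Y^k)=-\partial_j\log p(Y^k)$ shows that $J_j(p)\le t_j(\mu)$ for $j\le k$. Equality holds if $\mu$ is carried by the span of $e_1,\dots,e_k$.

(i). *Lower bound.* Write $\mathcal H$ for differential entropy. The inequality of Stam (1959) states that

$$e^{2\mathcal H(p)/k}\sum_{j\le k}J_j(p)\ge2\pi ek.$$

Apply it after multiplying coordinate $j$ by $\sqrt{J_j(p)}$. This gives

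$$\mathcal H(p)\ge\tfrac k2\log(2\pi e)+\tfrac12\sum_{j\le k}\log(1/J_j(p)).$$

If $\mu$ has at most $N$ atoms, then $\mathcal H(p)\le\frac k2\log(2\pi e)+\log N$. Thus $\frac12\sum_{j\le k}\log(1/t_j(\mu))\le\log N$ for every $k$. The lower bound follows from (a) and lemma 1.1(i).

(ii). *Upper bound.* Fix $s\in(0,1)$ and put $x=(\log N)/(1+2s)$. Let $t_j$ be optimal for $D(x)$, and let $k$ be the number of $t_j<1$. Put $\Lambda=\operatorname{diag}(t_1,\dots,t_k)$, so that $\iota(\Lambda)=x$. Under $\mu_\Lambda$ the density $p$ of $Y^k$ has $J_j(p)=t_j$.

Inequality (1.2) with exponent $s/2$ gives $P(L_0>e^{(1+s)x})\le e^{-s^2x/4}$. By lemma 1.5, some prior with at most $N$ atoms in $R^k$ has marginal density $\tilde p$ with

$$\|\tilde p-p\|_{L_1}\le3e^{-s^2x/4}.$$

For either marginal,

$$\partial_j^2\sqrt p=\sqrt p\,\Big(\tfrac12E(g_j^2-1\mid Y^k)-\tfrac14E(g_j\mid Y^k)^2\Big).$$

By Jensen's inequality its $L_2$ norm is at most $\sqrt2/2+\sqrt3/4<5/4$. Integration by parts now gives

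$$|J_j(\tilde p)-J_j(p)|=4\Big|\int(\sqrt{\tilde p}-\sqrt p)\,\partial_j^2(\sqrt{\tilde p}+\sqrt p)\Big|\le10\,\|\tilde p-p\|_{L_1}^{1/2}.$$

Therefore, by (a) and lemma 1.1,

$$d_N(\|\cdot\|^2)\le D(x)+18\,e^{-s^2x/8}\,E\|Z_0\|^2.\tag{b}$$

For every fixed $m$ we have $x\ge\frac12\sum_{j\le m}\log(\lambda_j/\kappa(x))$. Hence $x/\log(1/\kappa(x))\to\infty$, and the last term of (b) is $o(\kappa(x))$. Convexity gives $D(x-1)\ge D(x)+2\kappa(x)$. So $d_N\le D(x-1)$ for large $N$. Since $s$ was arbitrary, the upper bound follows. □

**Proof of theorem 3.2.** Here $Z_0$ is a Brownian bridge, and $\phi(\varepsilon)\sim\pi^2/(8\varepsilon^2)$. The upper bound follows from theorem 2.1.

For the lower bound, let $k$ be a multiple of 3. Put $s_i=i/k$ and $M=\max_i|Z_0(s_i)|$. Below, $C$ denotes universal constants.

(i). *Two estimates for the bridge.* For each $i$, the process $s\mapsto Z_0((s_i+s)\bmod1)-Z_0(s_i)$ is again a Brownian bridge. If $\|Z_0\|-|Z_0(s_i)|\le a$, then this bridge or its negative has supremum at most $a$. The probability of that event is at most $2(1-e^{-2a^2})\le4a^2$. A union bound gives $P(\|Z_0\|-M\le x/\sqrt k)\le4x^2$. Integrating over $0\le x\le1/2$,

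$$E\|Z_0\|-EM\ge\frac1{3\sqrt k}.\tag{a}$$

The same cyclic shift, restricted to the grid, gives

$$P\big(M-|Z_0(s_i)|\le x/\sqrt k\big)\le2P\big(\max_jZ_0(s_j)\le x/\sqrt k\big).$$

The first $k/3$ and last $k/3$ increments of the bridge have joint density at most $\sqrt3$ times that of independent $N(0,1/k)$ variables. A standard Gaussian random walk stays below $x\ge0$ for $n$ steps with probability at most $C(1+x)/\sqrt n$ (Kozlov (1976)). Apply this forward from $0$ and backward from $1$. With

$$G_i=\sqrt k\,\big(M-\max(|Z_0(s_{i-1})|,|Z_0(s_i)|)\big),$$

we obtain

$$P(G_i\le x)\le C(1+x)^2/k,\qquad x\ge0.\tag{b}$$

(ii). *An estimator.* Let $\mu$ have at most $N$ atoms. Write $Z_0=Z'+Z''$, where $Z'$ is the linear interpolant on the grid. Write $\theta=\theta'+\theta''$, where $\theta'$ is the projection on the functions that are constant on each grid interval. Both

$$Y'=\dot\nu\theta'+Z'\qquad\text{and}\qquad Y''=\dot\nu\theta''+Z''$$

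are observed, and $Z'$ is independent of $(\theta,Z'')$.

Put $\bar\theta=E(\theta''\mid Y'')$, and estimate $\dot\nu\theta$ by $Y'+\dot\nu\bar\theta$. The error is $Z'+V$, where

$$V=\dot\nu(\bar\theta-\theta'')=Z''-E(Z''\mid Y'').\tag{c}$$

The process $V$ vanishes on the grid and is independent of $Z'$.

Let $\eta_i=\sqrt k\sup_{[s_{i-1},s_i]}|V|$. The first expression in (c) and Cauchy–Schwarz give $\eta_i^2\le\int_{s_{i-1}}^{s_i}(\bar\theta-\theta'')^2$. The posterior mean has no larger mean square error than the maximum likelihood estimator based on $Y''$. Thus lemma 1.2 yields

$$\sum_iE\eta_i^2\le C\log N.$$

On each grid interval, $\sqrt k\,Z''$ is a standard bridge with rescaled time. The second expression in (c) and Jensen's inequality therefore give $E\eta_i^4\le C$.

(iii). *Its risk.* Considering each interval separately, we find

$$\sqrt k\,(\|Z'+V\|-M)\le\sum_i\eta_i\,1\{G_i\le\eta_i\}.$$

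The $G_i$ are functions of $Z'$, so they are independent of the $\eta_i$. By (b) and Cauchy–Schwarz, the right side has expectation at most

$$\frac Ck\sum_iE\,\eta_i(1+\eta_i)^2\le C\sqrt{\frac{\log N}k}.$$

Together with (a), this gives

$$E\|Z_0\|-b(\mu,\|\cdot\|_\infty)\ge\frac1{\sqrt k}\Big(\frac13-C\sqrt{\frac{\log N}k}\Big).$$

Take $k$ to be the least multiple of 3 above $36C^2\log N$, and apply lemma 1.1(i). □

## 4. Examples

**Example 4.1. (Estimation of a distribution function.)** Consider the nonparametric model for an i.i.d. sample on $[0,1]$, localized at the uniform law. Theorem 3.2 applies. The number of alternatives needed to obtain the Kolmogorov–Smirnov bound to within $\varepsilon$ therefore has logarithm of order $\varepsilon^{-2}$.

For Cramér–von Mises loss, take $\mathbf B=L_2[0,1]$. Then $E\|Z_0\|^2=1/6$ and $\lambda_j=(\pi j)^{-2}$. The water level $\kappa=(\pi k)^{-2}$ corresponds to

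$$x=\log(k^k/k!)\sim k,\qquad D(x)=\pi^{-2}\Big(\frac1k+\sum_{j>k}j^{-2}\Big)\sim\frac2{\pi^2k}.$$

By theorem 3.1, the best lower bound from $N$ alternatives is

$$\frac16-\frac{2+o(1)}{\pi^2\log N}.$$

The same constant appears in the mean square quantization error of the bridge (Luschgy and Pagès (2004)). For $k=120$ we have $x>116$ and $D(x)>1/600$. So more than $10^{50}$ alternatives are needed to come within one percent of $1/6$.

**Example 4.2. (Bivariate distribution function, with or without missing data.)** Let $P$ be uniform on $[0,1]^2$, and use the supremum norm. For complete i.i.d. data, $Z_0$ is the tied-down Brownian sheet $G$.

Talagrand (1994) showed that the ordinary sheet has small ball function $\phi_S(\varepsilon)\asymp\varepsilon^{-2}\log^3(1/\varepsilon)$. That sheet has the law of $G(s,t)+st\xi$, with $\xi$ an independent standard normal variable. Hence, for small $\varepsilon$,

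$$\phi_S(2\varepsilon)-\log(C/\varepsilon)\le\phi_G(\varepsilon)\le\phi_S(\varepsilon).$$

Corollary 2.1 gives

$$\log N(\varepsilon)\asymp\varepsilon^{-2}\log^3(1/\varepsilon).\tag{1}$$

Now consider the three-sample model in example 4.2 of van der Vaart and Wellner (1989), with a limiting proportion $\lambda>0$ of complete pairs. A score $g$ has squared norm between $\lambda Pg^2$ and $Pg^2$. The covariance of $Z_0$ thus lies between those of $G$ and $G/\sqrt\lambda$. Anderson's inequality gives $\phi_G(\varepsilon)\le\phi(\varepsilon)\le\phi_G(\sqrt\lambda\,\varepsilon)$, so (1) holds in this model too.

## 5. Proofs for Section 1

**Proof of lemma 1.1.** Let $I=\{h_1,\dots,h_N\}$, with prior weights $\mu_i$. For $u\in[0,\infty)^N$ and $v\in\mathbf B^N$ put

$$\Psi(u,v)=\inf_{a\in\mathbf B}\sum_iu_i\,l(a-v_i).$$

Suppose that all $\|v_i\|\le S$. Let $\mathcal A=\{l\le2S\}$ if $l\in\mathbf L$, and $\mathcal A=2S\mathbf B_1$ if $l=\|\cdot\|^2$. Every action outside the convex set $\mathcal A$ is dominated by $0$. On $\mathcal A$ the losses $l(a-v_i)$ are bounded and Lipschitz in $v_i$, with constants depending only on $S$. Thus, if also all $\|v_i'\|\le S$,

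$$|\Psi(u,v)-\Psi(u',v')|\le C_S\Big(\sum_i|u_i-u_i'|+\sum_iu_i\|v_i-v_i'\|\Big).\tag{a}$$

With $L_h=\exp(W(h)-|h|^2/2)$, Bayes' formula gives

$$b(\mu,l)=E\,\Psi\big((\mu_iL_{h_i})_i,(\dot\nu h_i)_i\big).$$

The map $h\mapsto L_h$ is continuous in $L_1$, so (ii) follows from (a).

Let $L_{n,i}$ be the density of the absolutely continuous part of $P_{n,h_i}$ with respect to $P_{n,0}$. Put $v_{n,i}=R_n(\nu_n(P_{n,h_i})-\nu_n(P_{n,0}))$. If $f_i$ is any measurable majorant of the loss of $T_n$ at $h_i$, then

$$\sum_i\mu_iE_{h_i}f_i\ \ge\ E_0\sum_i\mu_iL_{n,i}f_i\ \ge\ E_0\,\Psi\big((\mu_iL_{n,i})_i,(v_{n,i})_i\big).$$

The function $\Psi$ is continuous and nonnegative. By local asymptotic normality, the last expression has lower limit at least $b(\mu,l)$. This proves the inequality in (i).

Now let $l$ be convex. Consider rules $\delta$ that are continuous functions of $(Y(h))_{h\in I}$ and take values in the convex hull of finitely many points of $\mathcal A$. For each prior, their Bayes risks have infimum $b(\mu,l)$. Indeed, the loss vectors of actions in $\mathcal A$ form a bounded subset of $R^N$, so finitely many actions suffice up to any given error. A finite-valued rule can then be approximated in $L_1$ by continuous ones.

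These rules form a convex class, and their risks are convex in the rule. The separating hyperplane theorem in $R^N$ therefore gives, for each $j$, a rule with maximal risk at most $\sup_\mu b(\mu,l)+1/j$. Put

$$T_n=\nu_n(P_{n,0})+R_n^{-1}\delta\big((\Delta_{n,h})_{h\in I}\big).$$

By Le Cam's third lemma, the risk of $T_n$ at each point of $\mathbf H$ converges to that of $\delta$. This proves equality in (i).

For (iii), construct these rules for all $j$ and all finite subsets of a countable dense subset of $\mathbf H$, taking $S=\max_i\|\dot\nu h_i\|$ in each case. Use each rule along infinitely many $n$. For bounded $S$, the Gaussian risks of the rules are equicontinuous in $h$, by the bounds that gave (a). Approximate any $I$ from the dense set and apply (ii). □

**Proof of lemma 1.2.** Comparison of the likelihoods at $\hat\theta$ and $\theta$ gives $|\hat\theta-\theta|^2\le2W(\hat\theta-\theta)$. Given $\theta$, it follows that $|\hat\theta-\theta|\le2\max(0,\xi_1,\dots,\xi_{N-1})$ for certain standard normal variables $\xi_i$. The usual bounds for Gaussian maxima finish the proof. □

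**Proof of lemma 1.3.** Write $\phi=\phi(\varepsilon)$.

(i). By the Cameron–Martin formula and symmetry, a closed $\varepsilon$-ball centered in $rK$ has probability at least $\exp(-r^2/2-\phi)$. Such balls are disjoint when their centers are more than $2\varepsilon$ apart. A maximal set of such centers is the required net.

(ii). For $\|b^*\|\le1$ we have $e^{-\phi}\le P(|b^*Z_0|\le\varepsilon)\le\varepsilon/|\dot\nu^Tb^*|$. Optimize over $b^*$.

(iii). Let $T=\inf\{t\ge0:Z_0\in\varepsilon\mathbf B_1+tK\}$. The isoperimetric inequality of Borell (1975) gives

$$P(T\le t)\ge\Phi\big(\Phi^{-1}(e^{-\phi})+t\big)\ge\Phi\big(t-\sqrt{2\phi}\big),$$

where $\Phi$ is the standard normal distribution function. With $r=\sqrt{8\phi}$ it follows that $E(T-r)^+\le e^{-\phi}$. By (ii),

$$E\operatorname{dist}(Z_0,rK)\le\varepsilon+\sigma E(T-r)^+\le2\varepsilon.$$

Let $q$ map each point to a nearest point of the net in (i). □

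**Proof of lemma 1.4.** The first assertion is the usual normal regression formula. For the second, diagonalize $\Lambda$, with eigenvalues $t_j$. Then

$$\log L_0-\iota(\Lambda)=\tfrac12\sum_j(\sqrt{t_j}\,Y_j-Z_j)(\sqrt{t_j}\,Y_j+Z_j).$$

All the factors are independent centered normal variables. The two in term $j$ have variances $2\mp2\sqrt{t_j}$. Therefore

$$EL_0^s=e^{s\iota(\Lambda)}\prod_j(1-s^2+s^2t_j)^{-1/2}.$$

Finally, $1-s^2+s^2t\ge t^{s^2}$ by the arithmetic-geometric mean inequality. □

**Proof of proposition 1.1.**

(i). *Choice of a radius.* Put $\tau(s)=m-E(|Z|^2\mid\|Z\|\le s)$. Differentiating the identity

$$P(\|Z\|\le s)=s^m\int_{\|x\|\le1}\gamma(sx)\,dx$$

gives $\tau(s)=-s\phi'(s)$. By the mean value theorem in $\log s$, some $s\in[\varepsilon,e\varepsilon]$ satisfies

$$\tau(s)=\phi(\varepsilon)-\phi(e\varepsilon)\le\phi(\varepsilon).\tag{a}$$

Fix this $s$.

(ii). *Construction.* Let $(X_t)_{t\le1}$ be Brownian motion in $R^m$, conditioned on $\|X_1\|\le s$. Put $X=X_1$ and

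$$u(t,x)=P(\|x+\sqrt{1-t}\,Z\|\le s).$$

By Doob's transform, $dX_t=d\beta_t+\nabla\log u(t,X_t)\,dt$ for a Brownian motion $\beta$. The martingale

$$E(X\mid X_t)=X_t+(1-t)\nabla\log u(t,X_t)$$

starts at $0$, by symmetry. Itô's formula gives $X=\int_0^1C_t\,d\beta_t$, where

$$C_t=\mathrm{Id}+(1-t)\nabla^2\log u(t,X_t)=\frac{\operatorname{Cov}(X\mid X_t)}{1-t}.$$

The function $u(t,\cdot)$ is log-concave, being a convolution of log-concave functions. Hence $0<C_t\le\mathrm{Id}$.

Take a Brownian motion $\beta'$ independent of $(X_t)$, and set

$$A=\int_0^1(\mathrm{Id}-C_t^2)^{1/2}\,d\beta'_t,\qquad\Lambda=\int_0^1C_t^2\,dt.$$

Lévy's characterization shows that $X+A$ is standard normal. Also $\|X\|\le s\le3\varepsilon$. Given the whole path $(X_t)$, the vector $A$ is $N(0,\mathrm{Id}-\Lambda)$. This proves A and B.

(iii). *The information bound.* The density of $X$ is $e^{\phi(s)}\gamma$ on the ball of radius $s$. Its entropy is therefore

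$$\mathcal H(X)=\tfrac m2\log(2\pi e)-\tfrac12\tau(s)-\phi(s).\tag{b}$$

For $0<t<1$, we have $X_t=tX+\sqrt{t(1-t)}\,\xi$, with $\xi$ standard normal and independent of $X$. Moreover $E|X|^2=E\operatorname{tr}\Lambda\le m$. The normal law maximizes entropy for a given second moment, so

$$\mathcal H(X)-\mathcal H(X\mid X_t)=\mathcal H(X_t)-\mathcal H(X_t\mid X)\le\tfrac m2\log\frac1{1-t}.\tag{c}$$

The normal law also maximizes entropy for a given covariance. Applied conditionally, this gives

$$\mathcal H(X\mid X_t)\le\tfrac m2\log\big(2\pi e(1-t)\big)+\tfrac12E\log\det C_t.\tag{d}$$

In (b)–(d) the terms involving the dimension cancel, and we are left with

$$-E\log\det C_t\le\tau(s)+2\phi(s)\le3\phi(\varepsilon),$$

by (a). Concavity of $\log\det$ gives $\iota(\Lambda)\le-\int_0^1\log\det C_t\,dt$. Taking expectations proves C. □

**Proof of lemma 1.5.** Draw the $\theta_i$ independently from $\mu$. Split $p_\theta$ into $p_\theta1\{p_\theta\le tp\}$ and $p_\theta1\{p_\theta>tp\}$.

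At each point, the first part has variance at most $tp^2$. The expected $L_1$ distance between its sample average and its mean is thus at most $\sqrt{t/N}$. For the second part, this distance is at most twice its mean mass, which is $2P(L>t)$. Some realization does at least as well as the expectation. □
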